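# The Price of Counterfactual Monotonicity in Markov Decision Processes Is Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual monotonicity, proposed by Lally, Kazemi and Paoletti for Markov decision processes (MDPs), requires that an outcome which could have occurred, but did not, is no more likely in the counterfactual world. The Gumbel-max causal model violates it. Independent noise satisfies it, but then an observation says nothing about any other action. We determine, up to constant factors, how much of the observed outcome a monotone causal model can preserve.

We construct an explicit monotone mechanism under which an intervention of total variation size $\varepsilon$ changes the outcome with probability at most $(2H+10)\varepsilon$, where $H$ is the transition entropy. We then prove that the linear dependence on $H$ is unavoidable. There are MDPs in which every monotone model preserves the outcome with average probability only $e^{-\Omega(\varepsilon H)}$, so that counterfactual inference collapses to interventional inference. If monotonicity may fail by a factor $1+\gamma$, the optimal multiplier of $\varepsilon$ is $\Theta(1+\min\{H,\log(1/\gamma)\})$.

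## 1 Introduction

The transition probabilities of an MDP do not determine what would have happened on an observed path under different actions. That question requires a structural causal model (SCM), and the usual choice is the Gumbel-max SCM [3, 4]. Under this model, a small change to the action rarely changes the outcome. This is what makes a counterfactual path informative about the episode that was observed.

Lally, Kazemi and Paoletti [1] identified a defect of Gumbel-max: failing to observe a possible outcome can raise its counterfactual probability. They excluded this behaviour with a new assumption, *counterfactual monotonicity*, and derived closed-form bounds under monotonicity and counterfactual stability. Their linear program imposes the assumptions at the transition that was observed.

An SCM, however, is fixed before the observation is made. If monotonicity is to be assumed whatever is observed, one SCM must satisfy it for all possible observations. This raises a basic question. Can a single causal model remove the defect of Gumbel-max and still preserve outcomes under small interventions?

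**Contributions.** We show that the answer is governed by the entropy of the transitions.

1. We construct a monotone replacement for Gumbel-max. It applies to every finite MDP, has no parameters, and supports efficient exact posterior sampling. It changes the outcome with probability $O(1+H)$ times the size of the intervention (Theorem 4.2).
2. We prove a matching lower bound for all SCMs, including those tailored to the MDP (Theorem 5.1). The bounds also match for every level of approximate monotonicity (Theorem 3.3).
3. We exhibit MDPs in which monotonicity forces counterfactual distributions to approach interventional ones. In these MDPs, the bounds of [1] put the average probability of an unchanged outcome above $0.98$, while in every monotone SCM it tends to $0$ (Section 6).

## 2 Background

We write $\mathrm{TV}(p,q)=\frac12\sum_i|p_i-q_i|$ and $H(p)=\sum_i p_i\log(1/p_i)$, with $\log$ in base 2. The point mass at $i$ is $e_i$.

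**Counterfactual Inference in MDPs.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, and a transition distribution $P_z$ for each state-action pair $z$. Rewards play no role here. An SCM has the form $S_{t+1}=f(S_t,A_t,U_t)$ with i.i.d. noise $U_t$.

Let $Y_z=f(z,U)$. We only consider SCMs compatible with the MDP, meaning that $Y_z\sim P_z$ for all $z$. After observing $z\to i$, the counterfactual probability of $\tilde z\to j$ is
$$\tilde P(j\mid\tilde z)=\Pr(Y_{\tilde z}=j\mid Y_z=i).$$

A *mechanism* is a random function $F$ with $F(p)\sim p$ for every distribution $p$ on $\mathcal S$. It defines an SCM for any MDP through $Y_z=F(P_z)$. Gumbel-max is one example (Appendix A).

**Stability and Monotonicity.** Let $p=P_z$ and $q=P_{\tilde z}$, and suppose $z\to i$ is observed. *Counterfactual stability* [3] requires $\tilde P(j\mid\tilde z)=0$ whenever $j\ne i$, $p_j>0$ and $q_i/p_i\ge q_j/p_j$. *Counterfactual monotonicity* [1] requires:

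- (Mon1) $\tilde P(i\mid\tilde z)\ge q_i$;
- (Mon2) $\tilde P(j\mid\tilde z)\le q_j$ for all $j\neq i$ with $p_j>0$.

**Partial Counterfactual Inference.** Zhang et al. [7] bound counterfactual probabilities by optimising over compatible SCMs. Haugh and Singal [6] do this for dynamic models and encode stability as linear constraints. The closed-form bounds of [1] were recently extended to uncertain transition probabilities [2]. To our knowledge, earlier work gives neither a monotone mechanism with an outcome-preservation guarantee nor a lower bound for monotone SCMs.

**Couplings.** Lorberbom et al. [5] study mechanisms as couplings of all distributions at once, and show that no mechanism is a maximal coupling for every pair. The same problem is known as correlated sampling [8–11]. Without monotonicity, disagreement probability $2\varepsilon/(1+\varepsilon)$ at distance $\varepsilon$ is attainable and essentially optimal, whatever the entropy [10]. Table 1 compares these mechanisms with ours, using the terms defined in Section 3.

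| Model | Monotonicity slack $\gamma$ | Stretch |
|---|---|---|
| Independent noise | $0$ | unbounded |
| Gumbel-max [3] | $1$ | $\le 2$ |
| Anchored (Theorem 4.2) | $0$ | $\le 2H+10$ |
| Truncated anchored (Theorem 4.3) | $\gamma$ | $\le\log(1/\gamma)+4$ |
| Any SCM, worst-case MDP (Theorem 5.1) | $\gamma$ | $\Omega(\min\{H,\log(1/\gamma)\})$ |

*Table 1: Monotonicity and outcome preservation.*

## 3 Monotonicity as a Property of the Causal Model

**Definition 3.1 (Monotone SCM).** An SCM is *$\gamma$-monotone* if, for all $z,\tilde z$ and all $i\ne j$,
$$\Pr(Y_z=i,\ Y_{\tilde z}=j)\le(1+\gamma)\,P_z(i)\,P_{\tilde z}(j).\tag{1}$$
It is *monotone* if this holds with $\gamma=0$. The same terms apply to mechanisms, with arbitrary distributions in place of $P_z,P_{\tilde z}$.

For $\gamma=0$, inequality (1) gives (Mon2) for every possible observation, and summing over $j\neq i$ gives (Mon1). The converse holds when all transition probabilities are positive. Our constructions satisfy (1) and our lower bound uses positive transition probabilities, so both results also hold for (Mon1)–(Mon2) imposed at every observation.

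**Definition 3.2 (Stretch).** The *stretch* of an SCM is the least $L$ such that
$$\Pr(Y_z\ne Y_{\tilde z})\le L\cdot\mathrm{TV}(P_z,P_{\tilde z})\quad\text{for all }z,\tilde z.$$

Every SCM changes the outcome with probability at least $\mathrm{TV}(P_z,P_{\tilde z})$. Stretch measures the excess over this minimum.

Let $\Lambda(H,\gamma)$ be the infimum of the numbers $L$ with the following property: every MDP with $\max_z H(P_z)\le H$ has a $\gamma$-monotone SCM of stretch at most $L$.

**Theorem 3.3 (Main theorem).** *Let $H\ge0$, $0\le\gamma\le1$ and $m=\min\{H,\log(1/\gamma)\}$, where $\log(1/0)=\infty$. Then*
$$\max\{1,\ m/250\}\ \le\ \Lambda(H,\gamma)\ \le\ 2m+10.$$
*Over MDPs with at most $n$ states, the optimal worst-case stretch of a monotone SCM is $\Theta(\log n)$.*

Full proofs of all results are in Appendix B.

## 4 Constructing a Monotone Mechanism

### 4.1 The Circle Rule

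Give each state $i$ an independent uniform position $\xi_i$ on the circle $[0,1)$, and define
$$C(p,\xi)=\arg\max_i\Big(\xi_i-\sum_{l:\,\xi_l<\xi_i}p_l\Big).\tag{2}$$
For fixed $p$, ties have probability zero.

**Proposition 4.1.** *For all distributions $p,q$:*

*(a) $\Pr\big(C(p,\xi)=i\mid(\xi_l)_{l\ne i}\big)=p_i$.*

*(b) $\Pr\big(C(p,\xi)=i,\ C(q,\xi)=j\big)\le p_iq_j$ for $i\ne j$.*

*(c) If $\varepsilon=\mathrm{TV}(p,q)>0$, then for every state $a$,*
$$\Pr\big(C(p,\xi)\ne C(q,\xi)\big)\le\frac{2\varepsilon}{\varepsilon+\min(p_a,q_a)}.$$

Part (a) is classical: it is a form of the cycle lemma [12] and of Takács's ballot theorem [13]. Part (b) says that the circle rule is monotone. Part (c) says that it has constant stretch between distributions that share a heavy state, which we call an *anchor*.

### 4.2 The Anchored Mechanism

A diffuse distribution has no anchor. We create one using Gumbel-max and then remove the correlation that this introduces.

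The noise consists of Gumbel-max noise, a uniform variable $V\in(0,1)$, and circle configurations $\xi^*,\xi^1,\xi^2,\dots$, all independent. On input $p$:

1. Let $J_0$ be the Gumbel-max outcome for $p$, and set $K=\lceil\log(1/p_{J_0})+V\rceil$.
2. For $t=1,\dots,K$, let $J_t=C\big(\tfrac12(p+e_{J_{t-1}}),\ \xi^t\big)$.
3. Output $F(p)=C(h,\xi^*)$, where
$$h=\tfrac12(p+e_{J_K})-2^{-K-1}(e_{J_0}-p).\tag{3}$$

Since $2^{-K}\le p_{J_0}$, the vector $h$ is a probability distribution with $h\ge\frac12e_{J_K}$.

**Theorem 4.2.** *$F$ is a monotone mechanism. For all $p,q$, with $\varepsilon=\mathrm{TV}(p,q)$,*
$$\Pr\big(F(p)\ne F(q)\big)\le(2H(p)+10)\,\varepsilon.$$
*If $\varepsilon\le1/10$, then also*
$$\Pr\big(F(p)=F(q)\big)\ge e^{-5(H(p)+3)\varepsilon}.$$
*On $n\ge2$ states, evaluating $F(p)$ takes $O((1+H(p))\,n\log n)$ expected arithmetic operations. So does sampling the noise that it uses exactly from the posterior given $F(p)=i$.*

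**Proof Sketch.** Each round adds a martingale increment whose covariances have the sign required by (1). It also halves the contribution of $J_0$, the only non-monotone ingredient. After about $\log(1/p_{J_0})$ rounds, this contribution is small enough to subtract exactly without creating a negative probability, which is what (3) does. Two runs that have agreed so far share an anchor, so each round separates them with probability at most $2\varepsilon$. The expected number of rounds is $H(p)+1$.

**Comparison with Existing Work.** The motivating example of [1] has $p=(0.3,0.4,0.3)$ and $q=(0.4,0,0.6)$, with the middle state observed. Gumbel-max gives the counterfactual distribution $(0.35,0,0.65)$. By (1), the anchored mechanism gives $(0.4,0,0.6)$, the answer advocated there.

**Relaxing the Assumption.** If some slack is allowed, a fixed number of rounds suffices.

**Theorem 4.3.** *Let $0<\gamma\le1$. Run steps 1 and 2 with $K=\lceil\frac12\log(1/\gamma)\rceil$ instead, and output $J_K$. This mechanism is $\gamma$-monotone and has stretch at most $\log(1/\gamma)+4$.*

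## 5 Deriving the Lower Bound

We use a simple recommendation problem, the *slate MDP*. There are $k$ slots with positive weights $w_1,\dots,w_k$ summing to one. Each slot has its own catalogue of $N$ items. An action $x\in[N]^k$ displays one item per slot.

The user picks slot $j$ with probability $w_j$ and takes its displayed item, except that with probability $1/N$ they take a uniformly random item from that slot's catalogue. Thus $\mathcal S=[k]\times[N]$ and, for every state $s$,
$$P_{s,x}(j,y)=w_j\Big[\big(1-\tfrac1N\big)\mathbf 1\{y=x_j\}+\tfrac1{N^2}\Big].\tag{4}$$

An *$r$-perturbation* $x'$ of $x$ redraws a uniformly random set of $r$ coordinates, independently and uniformly. With $\varepsilon=r/k$, we have $\mathbb E\,\mathrm{TV}(P_{s,x},P_{\tilde s,x'})\le\varepsilon$. For equal weights the distance is always at most $\varepsilon$.

**Theorem 5.1.** *Suppose that*
$$\beta:=\max_jw_j+\gamma+2k/N\le e^{-50}.$$
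*Let $x$ be a uniform action, let $x'$ be an $r$-perturbation of it, and put $\varepsilon=r/k$. Every $\gamma$-monotone SCM of the slate MDP satisfies, for all states $s,\tilde s$,*
$$\Pr\big(Y_{s,x}=Y_{\tilde s,x'}\big)\le\beta^{\varepsilon/70},$$
*where the probability is over $x$, $x'$ and the noise. The stretch of the SCM is at least $\frac1{140}\ln(1/\beta)$.*

Take equal weights, $N=2k^2$ and $\gamma=0$. Then $\beta=2/k$, and the transition entropy $H$ lies between $\log k$ and $\log k+2$. Theorem 5.1 bounds the agreement probability by $e^{-\Omega(\varepsilon H)}$, and Theorem 4.2 attains $e^{-O(\varepsilon H)}$ for $\varepsilon\le1/10$. The exponent therefore has the right order too.

**Proof Sketch.** Fix the noise and regard the selected slot as a function of $x$. Monotonicity implies that this function is almost *fair*: given all the other items, a random item in slot $j$ makes that slot win with probability close to $w_j$. Consequently, fixing the items in a few slots typically cannot make any slot likely to win, because all remaining slots keep their shares. A hypercontractive argument then shows that the function has almost no Fourier weight below degree $\Omega(\log(1/\beta))$. Redrawing an $\varepsilon$ fraction of the coordinates destroys the high-degree part.

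**Relation to Existing Techniques.** The principle that sparse functions with no dense small restriction have high degree goes back to Bourgain [14]. It was developed into global hypercontractivity by Keevash, Lifshitz, Long and Minzer [15]. Our analytic estimates follow that approach, including Bourgain's symmetrisation method (see [16, Chapter 10]). The new step is to obtain the required condition from monotonicity. It holds only on average, so we prove the version that we need.

## 6 Consequences for Counterfactual MDPs

When transition entropy is moderate, monotone counterfactual paths can stay close to observed ones.

**Corollary 6.1.** *Suppose $\max_zH(P_z)\le H$. In the anchored SCM, run deterministic policies $\pi,\tilde\pi$ with the same initial state and noise. Let $S_t$ be the states under $\pi$. The two state sequences differ within $T$ steps with probability at most*
$$(2H+10)\sum_{t<T}\mathbb E\,\mathrm{TV}\big(P_{S_t,\pi(S_t)},P_{S_t,\tilde\pi(S_t)}\big).$$

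When the entropy is large, monotonicity can erase the information in the observation.

**Corollary 6.2 (Collapse).** *In Theorem 5.1, let $\gamma=0$. Observe a path under independent uniform actions $x_0,\dots,x_{T-1}$, and let $x_t'$ be independent $r$-perturbations. In every monotone SCM, the expected total variation distance between the counterfactual and interventional laws of the state sequence under $(x'_t)$ is at most $T\beta^{\varepsilon/70}$.*

**Corollary 6.3 (Interval bounds).** *Consider the slate MDP with $x,x'$ as in Theorem 5.1.*

*(a) The lower bound of [1] on the counterfactual probability of the observed next state has expectation at least $(1-\varepsilon)^2$.*

*(b) Every SCM that is stable at all observations has $\Pr(Y_{s,x}=Y_{\tilde s,x'})\ge1-2\varepsilon$. Hence, for some absolute $\gamma_0>0$, there is an MDP with no SCM that is both stable and $\gamma_0$-monotone.*

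For example, take equal weights, $N=2k^2$, $\varepsilon=0.01$ and $k\to\infty$. The lower endpoints in (a) average more than $0.98$, while the probabilities in any monotone SCM average $o(1)$. The intervals therefore usually exclude the value given by any fixed monotone SCM.

This does not contradict the formulas of [1], which concern SCMs constrained at one observation. It shows that their two assumptions cannot in general be read as properties of a single underlying system.

## 7 Conclusion

Counterfactual monotonicity can be satisfied exactly by one efficient mechanism, and its worst-case cost in stretch is of the order of the transition entropy. Allowing slack $\gamma$ caps this cost at order $\log(1/\gamma)$. Neither dependence can be improved.

**Future Work.** The constants in the lower bound are large and unoptimised, so it is an asymptotic statement. We have not determined the leading constant or evaluated the mechanism empirically. The slate MDP also has exponentially many actions. The optimal stretch as a function of the number of state-action pairs remains open.

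## Appendix A: Gumbel-max SCMs

The Gumbel-max mechanism can be written as $G(p)=\arg\min_l\eta_l/p_l$, where the $\eta_l$ are independent standard exponential variables.

**Lemma A.1.** *Let $\varepsilon=\mathrm{TV}(p,q)$. Then $\Pr(G(p)\ne G(q))\le2\varepsilon$. Moreover, $G$ is $1$-monotone.*

*Proof.* For $p_j,q_j>0$, Proposition 1 of [5] gives
$$\Pr(G(p)=G(q)=j)=\Big(\sum_l\max\{p_l/p_j,\ q_l/q_j\}\Big)^{-1}.$$
This is at least $\min(p_j,q_j)/(1+\varepsilon)$. Summing over $j$ gives agreement at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

For the second claim, take $i\ne j$ with $p_i,q_j>0$. Put $s=\eta_i/p_i$ and $t=\eta_j/q_j$. The event $\{G(p)=i,\ G(q)=j\}$ requires $\eta_l\ge\max(sp_l,tq_l)$ for every $l$, with equality for $l=i,j$. Its probability is therefore at most
$$p_iq_j\int_0^\infty\!\!\int_0^\infty e^{-\sum_l\max(sp_l,tq_l)}\,ds\,dt\le p_iq_j\int_0^\infty\!\!\int_0^\infty e^{-\max(s,t)}\,ds\,dt=2p_iq_j.\qquad\square$$

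## Appendix B: Proofs

### B.1 The Circle Rule (Proposition 4.1)

We ignore ties throughout. Place weight $p_l$ at every point of $\xi_l+\mathbb Z$, and let $p[z,x)$ be the total weight in $[z,x)$. Comparing the scores in (2) shows that state $i$, at position $x$, wins if and only if
$$p[z,x)\le x-z\quad\text{for all }z\le x.\tag{5}$$
Indeed, the comparison with state $l$ is (5) at the copy $z\in(x-1,x)$ of $\xi_l$. These comparisons imply (5) on $(x-1,x]$, and periodicity extends it to all $z\le x$.

Now remove some states of total weight $m$, and fix the positions of the rest. Define $W$, up to an additive constant, by
$$W(x)-W(z)=x-z-\big(\text{remaining weight in }[z,x)\big),\qquad z\le x.$$
Let $M(x)=\sup_{z\le x}W(z)$ and $I=\{x:W(x)=M(x)\}$.

The function $W$ has slope one between downward jumps, and $W(x+1)=W(x)+m$. Hence $M$ is continuous and piecewise linear, with derivative $\mathbf 1_I$ almost everywhere. Lebesgue measure restricted to $I$ is thus an atomless periodic measure $\mu$ with
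$$\mu[x,y]=M(y)-M(x),\qquad\mu[x,x+1]=m.\tag{6}$$

**Part (a).** Remove only state $i$. Condition (5) for $z\in(x-1,x]$ says that $W(z)\le W(x)$ there. Since $W(z-1)\le W(z)$, this is equivalent to $x\in I$. By (6), this event has probability $p_i$.

**Part (b).** By (a), we may assume $p_i,q_j>0$. Remove $i$ and $j$, and condition on the other positions. The construction above gives measures $\mu$ for $p$ and $\nu$ for $q$. Their masses on the circle are $p_i+p_j$ and $m'=q_i+q_j$. Let $x=\xi_i$, and let $y\in(x,x+1)$ be a copy of $\xi_j$.

Suppose $i$ wins under $p$. By (5), $W(x)-W(z)\ge0$ for all $z\le x$, and $W(x)-W(z)\ge p_j$ for all $z\le y-1$. So $x\in I$ and $\mu[y-1,x]\ge p_j$. Equivalently, $\mu[x,y]\le p_i$.

In the same way, if $j$ wins under $q$, then $y$ lies in the set defining $\nu$, and $\nu[x,y]\ge q_i$. The conditional probability that both occur is therefore at most
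$$\int\nu\{y:\ \mu[x,y]\le p_i,\ \nu[x,y]\ge q_i\}\ \mu(dx).$$

The set $A_x=\{y:\mu[x,y]\le p_i\}$ is an arc starting at $x$. Since $\nu$ is atomless and $\nu(A_x)\le m'$, the integrand equals
$$\big(\nu(A_x)-q_i\big)_+\le\frac{q_j}{m'}\,\nu(A_x).$$
For each $y$, the set $\{x:y\in A_x\}$ has $\mu$-measure $p_i$. Fubini's theorem gives $\int\nu(A_x)\,\mu(dx)=p_im'$, so the probability is at most $p_iq_j$.

**Part (c).** Let $t_l=(\xi_a-\xi_l)\bmod1$. Then $t_a=0$, and the other $t_l$ are independent and uniform. For nonnegative weights $v$ on $\mathcal S\setminus\{a\}$, put
$$\sigma_v(l)=\sum_{l':\,0<t_{l'}\le t_l}v_{l'}-t_l.$$
The value $\sigma_p(l)$ is the score of $l$ minus the score of $a$ in (2). Hence $C(p,\xi)=\arg\max_l\sigma_p(l)$.

We first record the ballot formula. Let points $(t_l)_{l\in E}$ be independent and uniform on $(t,1)$, and define
$$B_v=\Big\{\sum_{l'\in E:\ t_{l'}\le t_l}v_{l'}<t_l-t\ \text{ for all }l\in E\Big\}.$$
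Then
$$\Pr(B_v)=\Big(1-\frac{v(E)}{1-t}\Big)_+.\tag{7}$$
If $v(E)\ge1-t$, the last point violates the condition. Otherwise, rescale the interval to length one and add a state at its left endpoint carrying the leftover weight. Then $B_v$ says that this state wins, and (a) applies.

Now set $v_l=\min(p_l,q_l)$ for $l\ne a$. Its total mass is $|v|=1-\varepsilon-\min(p_a,q_a)$. Let $j$ maximise $\sigma_v$ over all states, and let $t=t_j$ and $E=\{l:t_l>t\}$.

Condition on $j$, on $E$ and on $(t_l)_{l\notin E}$. The remaining points are independent uniform points of $(t,1)$ conditioned on $B_v$.

Raising the weights from $v$ to $p$ does not decrease $\sigma(j)-\sigma(l)$ for $l\notin E$. So $j$ also maximises $\sigma_p$ if $B_p$ holds. Since $B_p\subseteq B_v$, formula (7) bounds the conditional probability that $C(p,\xi)\ne j$ by
$$1-\frac{\Pr(B_p)}{\Pr(B_v)}\le\frac{p(E)-v(E)}{1-t-v(E)}.$$
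The numerator is at most $\varepsilon$. Also $\sigma_v(j)\ge\sigma_v(a)=0$ gives $t\le|v|-v(E)$, so the denominator is at least $1-|v|=\varepsilon+\min(p_a,q_a)$. The same bound holds for $q$, and a union bound completes the proof. $\square$

### B.2 The Anchored Mechanism (Theorems 4.2 and 4.3)

Primes denote the run on $q$ with the same noise. Define $J_t$ for all $t\ge1$ by step 2. Let $\mathcal F_t$ be generated by the Gumbel-max noise, $V$, and $\xi^1,\dots,\xi^t$.

**Marginals and monotonicity.** Put $\Delta_t=e_{J_t}-\frac12(p+e_{J_{t-1}})$. By Proposition 4.1(a) and (b),
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[\Delta_t(i)\Delta'_t(j)\mid\mathcal F_{t-1}]\le0\quad(i\ne j).\tag{8}$$
Iterate the identity $e_{J_t}-p=\Delta_t+\frac12(e_{J_{t-1}}-p)$ and substitute into (3). The term in $e_{J_0}-p$ cancels, leaving
$$h=p+\sum_{t\ge1}c_t\Delta_t,\qquad c_t=2^{t-K-1}\mathbf 1\{t\le K\}.$$
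The coefficients are nonnegative and $\mathcal F_0$-measurable. The sum has boundedly many terms, because $p$ has finitely many positive entries.

It follows that $\mathbb E[h\mid\mathcal F_0]=p$, and so
$$\Pr(F(p)=i\mid\mathcal F_0)=p_i.\tag{9}$$
Martingale increments from different rounds are orthogonal. For $i\ne j$, Proposition 4.1(b) and (8) therefore give
$$\Pr(F(p)=i,\ F(q)=j)\le\mathbb E[h_ih'_j]=p_iq_j+\sum_t\mathbb E\big[c_tc'_t\,\Delta_t(i)\Delta'_t(j)\big]\le p_iq_j.$$

**Agreement.** Assume $\varepsilon>0$, and let $\mathcal E=\{J_0=J_0',\ K=K'\}$. For real $u,u'$,
$$\Pr(\lceil u+V\rceil\ne\lceil u'+V\rceil)\le|u-u'|,\qquad\mathbb E\lceil u+V\rceil=u+1.$$
Thus $\mathbb EK=H(p)+1$. By Lemma A.1,
$$\Pr(\mathcal E^c)\le2\varepsilon+\sum_{j:\,p_jq_j>0}\min(p_j,q_j)\Big|\log\frac{p_j}{q_j}\Big|\le2\varepsilon+\frac{2\varepsilon}{\ln2}\le5\varepsilon.$$

If $J_{t-1}=J'_{t-1}$, the inputs to round $t$ are at distance $\varepsilon/2$ and share a state of mass at least $1/2$. By Proposition 4.1(c), the outputs agree with conditional probability at least
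$$\lambda=\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon.$$

On $\mathcal E\cap\{J_K=J_K'\}$, the vectors $h,h'$ also share a state of mass at least $1/2$. Since $K\ge1$, their distance is $(1+2^{-K})\varepsilon/2\le3\varepsilon/4$. So the last step separates the runs with probability at most $3\varepsilon$.

Adding these bounds gives
$$\Pr(F(p)\ne F(q))\le5\varepsilon+2\varepsilon\,\mathbb EK+3\varepsilon=(2H(p)+10)\varepsilon.$$

If $\varepsilon\le1/10$, then $\Pr(\mathcal E)\ge1/2$ and hence $\mathbb E[K\mid\mathcal E]\le2(H(p)+1)$. By Jensen's inequality,
$$\Pr(F(p)=F(q))\ge(1-3\varepsilon)\,\mathbb E[\mathbf 1_{\mathcal E}\lambda^K]\ge(1-3\varepsilon)(1-5\varepsilon)\,\lambda^{2(H(p)+1)}.$$
In this range, $1-3\varepsilon\ge e^{-3.6\varepsilon}$, $1-5\varepsilon\ge e^{-7\varepsilon}$ and $\lambda\ge e^{-2.01\varepsilon}$. The product is at least $e^{-5(H(p)+3)\varepsilon}$.

**Posterior sampling.** Each circle step needs one sort, which gives the evaluation time. To sample the noise given $F(p)=i$, proceed as follows.

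1. By (9), the Gumbel-max noise and $V$ retain their prior law. Sample them, which determines $J_0$ and $K$.
2. Given these, $(J_1,\dots,J_K,F(p))$ is a Markov chain with the explicit kernels of steps 2 and 3. The marginal of $J_t$ is $2^{-t}e_{J_0}+(1-2^{-t})p$. Sample the chain backwards from $F(p)=i$ by Bayes' rule, in $O(n)$ operations per step.
3. Given the chain, the configurations $\xi^1,\dots,\xi^K,\xi^*$ are independent, each conditioned on its winner. By the proof of Proposition 4.1(a), the losers' positions are independent and uniform, and the winner's position is uniform on $I\cap[0,1)$. This set is computed by sorting.

Unused configurations retain their prior law and can be drawn when needed. This proves Theorem 4.2. $\square$

**Proof of Theorem 4.3.** By induction, $J_t\sim p$. For $i\ne j$, let $\kappa_t=\Pr(J_t=i,J'_t=j)-p_iq_j$. Proposition 4.1(b) gives
$$\kappa_t\le\tfrac14\,\mathbb E\big[(p_i+\mathbf 1\{J_{t-1}=i\})(q_j+\mathbf 1\{J'_{t-1}=j\})\big]-p_iq_j=\tfrac14\kappa_{t-1}.$$
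Lemma A.1 gives $\kappa_0\le p_iq_j$, so $\kappa_K\le4^{-K}p_iq_j\le\gamma p_iq_j$. The initial draw and each round separate the runs with probability at most $2\varepsilon$. The stretch is thus at most $2(K+1)\le\log(1/\gamma)+4$. $\square$

### B.3 The Lower Bound (Theorem 5.1)

**Notation.** Give $[N]^k$ the uniform measure, and let $\mathbb E_j$ average over coordinate $j$. Every function has the orthogonal Efron–Stein decomposition [16, Chapter 8]
$$f=\sum_{A\subseteq[k]}f_A,\qquad f_A=\prod_{i\in A}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin A}\mathbb E_i\,f.$$
The component $f_A$ depends only on $x_A$, and $\mathbb E_if_A=0$ for $i\in A$. Also $\mathbb E[f\mid x_Z]=\sum_{A\subseteq Z}f_A$.

**Step 1: Monotonicity implies approximate fairness.** Fix $s$. For each noise value $u$, let $X_j(x)$ indicate that $f(s,x,u)$ lies in slot $j$. Then $\sum_jX_j=1$. Define
$$g_j=\mathbb E_jX_j-w_j,\qquad\chi=\sum_j\|g_j\|_2^2/w_j.\tag{10}$$
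These quantities depend on $u$.

Let $\hat x$ be $x$ with coordinate $j$ redrawn. Then $\mathbb E_u\|\mathbb E_jX_j\|_2^2$ is the probability that $Y_{s,x}$ and $Y_{s,\hat x}$ both lie in slot $j$. There are two ways for this to happen.

- They are distinct states of slot $j$. By (1), this has probability at most $(1+\gamma)w_j^2$.
- They are the same state of slot $j$. Given $x$ and $\hat x$, this has probability at most $\sum_y\min\{P_{s,x}(j,y),P_{s,\hat x}(j,y)\}$. By (4), the sum is $w_j/N$ if $x_j\ne\hat x_j$, and $w_j$ otherwise. Its mean is at most $2w_j/N$.

Since $\mathbb E_u\mathbb E_xX_j=w_j$, we obtain $\mathbb E_u\|g_j\|_2^2\le\gamma w_j^2+2w_j/N$. Therefore
$$\mathbb E_u\chi\le\gamma+2k/N.$$

**Step 2: Low degrees carry little weight.** The numbers $\rho_s(A)=\mathbb E_u\sum_j\|X_{j,A}\|_2^2$ sum to one over $A\subseteq[k]$. Apply Lemma B.1 below for each $u$, and average using the concavity of $b\mapsto b^{1/7}$. For every real $d\ge0$,
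$$\sum_{|A|\le d}\rho_s(A)\le\omega:=3\cdot23^d\beta^{1/7}.\tag{11}$$

**Step 3: Perturbation.** Let $R$ be the set of redrawn coordinates, and let $\tilde X_j$ be the indicators for $\tilde s$. Equal outcomes lie in the same slot, so
$$\Pr(Y_{s,x}=Y_{\tilde s,x'})\le\mathbb E_u\sum_j\sum_A\Pr(R\cap A=\emptyset)\,\langle X_{j,A},\tilde X_{j,A}\rangle.$$
We have $\Pr(R\cap A=\emptyset)\le(1-\varepsilon)^{|A|}\le e^{-\varepsilon|A|}$ and $2\langle f,g\rangle\le\|f\|_2^2+\|g\|_2^2$. By (11), the right side is at most
$$\sum_Ae^{-\varepsilon|A|}\,\frac{\rho_s(A)+\rho_{\tilde s}(A)}2\le\omega+(1-\omega)e^{-\varepsilon d}.$$

Choose $d=\frac1{35}\ln(1/\beta)\ge10/7$, and put $y=e^{-\varepsilon d/2}=\beta^{\varepsilon/70}$. Then
$$\omega=3e^{(\ln23-5)d}\le\tfrac12e^{-d/2}\le\frac y{1+y}.$$
Hence $\omega+(1-\omega)y^2=y^2+\omega(1-y^2)\le y$. This is the first claim.

For the stretch, take $r=1$. Since $\beta\ge1/k$, the number $\alpha=\ln(1/\beta)/(70k)$ is at most one. The average disagreement probability is at least $1-e^{-\alpha}\ge\alpha/2$, while the average distance is at most $1/k$. So the stretch is at least $k\alpha/2=\frac1{140}\ln(1/\beta)$. $\square$

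### B.4 The Main Theorem and Its Corollaries

**Proof of Theorem 3.3.** The upper bound follows from Theorems 4.2 and 4.3. Any MDP with two different transition distributions shows that $\Lambda\ge1$. It remains to treat $m\ge100$.

Take the slate MDP with equal weights, $k=\lfloor2^{H-2}\rfloor$ and $N=2k^2$. Its transition entropy is at most
$$\log k+1+\frac{\log N}N\le\log k+2\le H.$$
Since $k\ge2^{H-3}$, we have $\beta=\gamma+2/k\le17\cdot2^{-m}\le e^{-50}$. Theorem 5.1 gives stretch at least $(m\ln2-\ln17)/140\ge m/250$.

For the last claim, entropy on $n$ states is at most $\log n$. Conversely, the slate MDP with $N=2k^2$ has $2k^3$ states, so we may take $k=\lfloor(n/2)^{1/3}\rfloor$. $\square$

**Proof of Corollary 6.1.** Sum over the first step at which the states differ. The noise at that step is independent of the past, so Theorem 4.2 applies conditionally. $\square$

**Proof of Corollary 6.2.** Let $\Pi$ be the joint law of $(Y_z,Y_{\tilde z})$, with marginals $p,q$. By (1), $\Pi$ can exceed $p\otimes q$ only on the diagonal. Averaging over the observed outcome gives
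$$\mathbb E\,\mathrm{TV}\big(\tilde P(\cdot\mid\tilde z),q\big)=\mathrm{TV}(\Pi,p\otimes q)\le\Pr(Y_z=Y_{\tilde z}).\tag{12}$$

Given the observed path, the $U_t$ remain independent. The counterfactual states therefore form a Markov chain with kernels $\tilde P_t$. Couple it with the interventional chain $(\tilde S_t)$ one step at a time. The distance between their laws is at most
$$\sum_{t<T}\mathbb E\,\mathrm{TV}\big(\tilde P_t(\cdot\mid\tilde S_t,x'_t),\ P_{\tilde S_t,x'_t}\big).$$
Now average over the actions and the observed path. The pair $(S_t,\tilde S_t)$ is independent of $(x_t,x'_t,U_t)$. By (12) and Theorem 5.1, each term is at most $\beta^{\varepsilon/70}$. $\square$

**Proof of Corollary 6.3.** Let $D=\{j:x_j\ne x'_j\}$, so that $\mathbb Ew(D)\le\varepsilon$. Every state in a slot outside $D$ has the same probability under both actions.

Suppose the observed state lies in such a slot, which has probability $1-w(D)$. Stability then gives counterfactual probability zero to every other state in the slots outside $D$.

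For (a), (Mon2) bounds the total counterfactual probability of the slots in $D$ by $w(D)$. Every feasible point of the linear program of [1] thus gives the observed state probability at least $1-w(D)$. The expected lower bound is at least $\mathbb E(1-w(D))^2\ge(1-\varepsilon)^2$.

For (b), the two outcomes can differ only if one of them lies in a slot of $D$. This has probability at most $2\varepsilon$. Now take $\varepsilon=1/4$, $\gamma_0=2^{-282}$, equal weights, $N=2k^2$, and $k$ a large multiple of four. Then $\beta<2^{-280}$. Theorem 5.1 gives agreement below $1/2$, whereas stability gives at least $1/2$. $\square$

### B.5 Lemmas

**Lemma B.1 (Almost fair selection rules have high degree).** *Let $X_1,\dots,X_k:[N]^k\to\{0,1\}$ sum to one, and let $w$ be a positive probability vector. Define $g_j$ and $\chi$ by (10), and put $b=\max_jw_j+\chi$. For every real $d\ge0$,*
$$\sum_j\sum_{|A|\le d}\|X_{j,A}\|_2^2\le3\cdot23^d\,b^{1/7}.$$

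*Proof.* The left side is at most one, so assume $b<1$. Put $\delta=b^{3/7}\ge b$.

For $B\subseteq[k]$, let $\Gamma_B=\sum_i|g_{i,B}|$, which is a function of $x_B$. By Cauchy–Schwarz and orthogonality,
$$\sum_B\mathbb E\,\Gamma_B^2\le\sum_B\sum_i\frac{\|g_{i,B}\|_2^2}{w_i}=\chi\le b.\tag{13}$$
Call $A$ *good at $x$* if $\Gamma_B(x)\le\delta$ for all $B\subseteq A$. This property depends only on $x_A$ and passes to subsets of $A$.

*Step 1: Conditioning on a good set.* Let $Z$ be good at $x$. For $i\notin Z$,
$$\mathbb E[X_i\mid x_Z]=\mathbb E[\mathbb E_iX_i\mid x_Z]=w_i+\sum_{B\subseteq Z}g_{i,B}\le b+2^{|Z|}\delta.$$
For $j\in Z$, the same identity and $\sum_iX_i=1$ give
$$\mathbb E[X_j\mid x_Z]\le1-\sum_{i\notin Z}\mathbb E[X_i\mid x_Z]\le w(Z)+\sum_{B\subseteq Z}\Gamma_B\le|Z|b+2^{|Z|}\delta.$$
Thus, for every $j$,
$$\mathbb E[X_j\mid x_Z]\le2^{|Z|+1}\delta.\tag{14}$$

*Step 2: Conditional second moments.* For any $Z$, define
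$$Q_{j,Z}=\sum_{A\supseteq Z}\mathbb E[X_{j,A}^2\mid x_Z].$$
Two different supersets of $Z$ differ in a coordinate outside $Z$. Their components are therefore orthogonal even given $x_Z$. Writing $\mathbb E_B=\prod_{i\in B}\mathbb E_i$, we also have
$$\sum_{A\supseteq Z}X_{j,A}=\sum_{B\subseteq Z}(-1)^{|B|}\,\mathbb E_BX_j.$$
By Cauchy–Schwarz and $0\le\mathbb E_BX_j\le1$,
$$Q_{j,Z}=\mathbb E\Big[\Big(\sum_{B\subseteq Z}(-1)^{|B|}\mathbb E_BX_j\Big)^2\Bigm|x_Z\Big]\le2^{|Z|}\sum_{B\subseteq Z}\mathbb E[X_j\mid x_{Z\setminus B}].$$
Summing over $j$, or applying (14), yields respectively
$$\sum_jQ_{j,Z}\le4^{|Z|}\ \text{ always},\qquad Q_{j,Z}\le2\cdot8^{|Z|}\delta\ \text{ if $Z$ is good.}\tag{15}$$

*Step 3: Sets that are not good.* Such a set contains some $B$ with $\Gamma_B>\delta$. By (15), Markov's inequality and (13),
$$\sum_j\sum_{|A|\le d}\mathbb E\big[X_{j,A}^2\mathbf 1\{A\text{ not good}\}\big]\le\sum_{|B|\le d}\mathbb E\Big[\mathbf 1\{\Gamma_B>\delta\}\sum_jQ_{j,B}\Big]\le\frac{4^db}{\delta^2}=4^db^{1/7}.\tag{16}$$

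*Step 4: Good sets.* Fix $j$. Put $\phi_A=X_{j,A}^2\mathbf 1\{A\text{ good}\}$ and $\Phi_j=\sum_{|A|\le d}\phi_A$.

Because $X_{j,A'}$ depends only on $x_{A'}$, we have $\mathbb E[X_{j,A'}^2\mid x_A]=\mathbb E[X_{j,A'}^2\mid x_{A\cap A'}]$. Group the sets $A'$ by $Z=A\cap A'$. If $|A|\le d$ and $A$ is good, (15) gives
$$\mathbb E[\Phi_j\mid x_A]\le\sum_{Z\subseteq A}Q_{j,Z}\le2\cdot16^d\delta.$$
Multiply by $\phi_A$, take expectations and sum over $A$. This gives
$$\mathbb E\Phi_j^2\le2\cdot16^d\delta\ \mathbb E\Phi_j.$$

Hölder's inequality states that $\mathbb E\Phi_j\le(\mathbb E\Phi_j^{2/3})^{3/4}(\mathbb E\Phi_j^2)^{1/4}$. Lemma B.2 gives $\mathbb E\Phi_j^{2/3}\le9^d\,\mathbb EX_j$. Combining these three bounds,
$$\mathbb E\Phi_j\le9^d\,(2\cdot16^d\delta)^{1/3}\,\mathbb EX_j.$$
Since $9\cdot16^{1/3}<23$, summing over $j$ gives at most $2^{1/3}\,23^db^{1/7}$. Adding (16) proves the lemma. $\square$

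The last lemma is a standard consequence of symmetrisation [14, 16]. We include a proof for the explicit constant.

**Lemma B.2.** *For every $f:[N]^k\to\mathbb R$ and $d\ge0$,*
$$\mathbb E\Big[\Big(\sum_{|A|\le d}f_A^2\Big)^{2/3}\Big]\le9^d\,\mathbb E|f|^{4/3}.$$

*Proof.* For $t=\pm1/3$ and real $a,y$,
$$(a+y)^4-(a+ty)^4=4(1-t)a^3y+y^2\big[6(1-t^2)a^2+4(1-t^3)ay+(1-t^4)y^2\big].$$
The bracket is nonnegative, because $16(1-t^3)^2<18<24(1-t^2)(1-t^4)$. So $\|a+tY\|_4\le\|a+Y\|_4$ whenever $\mathbb EY=0$.

It follows that each operator $\mathbb E_i+t(\mathrm{Id}-\mathbb E_i)$ is a contraction on $L^4$. It is self-adjoint, so it is also a contraction on $L^{4/3}$. Composing these operators gives, for every $\sigma\in\{\pm1\}^k$,
$$\mathbb E_x\Big|\sum_A3^{-|A|}\sigma^Af_A(x)\Big|^{4/3}\le\mathbb E|f|^{4/3},\qquad\sigma^A=\prod_{i\in A}\sigma_i.\tag{17}$$

Bonami's hypercontractive inequality [16, Chapter 9] states that, for real coefficients $c_A$ and uniform $\sigma$,
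$$\Big(\sum_A3^{-|A|}c_A^2\Big)^{2/3}\le\mathbb E_\sigma\Big|\sum_Ac_A\sigma^A\Big|^{4/3}.$$
Apply it with $c_A=3^{-|A|}f_A(x)$, average over $x$, and use (17). We obtain
$$\mathbb E\Big[\Big(\sum_A27^{-|A|}f_A^2\Big)^{2/3}\Big]\le\mathbb E|f|^{4/3}.$$
Keeping only the terms with $|A|\le d$, and using $27^{2/3}=9$, proves the claim. $\square$
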